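# A Sharp Spectral Threshold for Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods in reinforcement learning keep the leading singular directions of the transition operator, but their exploration guarantees usually assume that all other singular values vanish. We show that those singular values only need to lie below a constant. Suppose that, for every input distribution, at most $d$ singular values exceed $1/(2\sqrt{|\mathcal A|})$. Given a realizable model class $\mathcal F$, an $\epsilon$-optimal policy can then be learned from
$$O\!\left(\frac{d\,|\mathcal A|\log(|\mathcal F|/\delta)}{(1-\gamma)^3\epsilon^2}\right)$$
episodes. The rank may be infinite, the rest of the spectrum need not decay, and the bound is optimal up to a universal constant. We also locate the exact cutoff. The rate $\epsilon^{-2}$ holds for every cutoff $\sigma<1/(\gamma\sqrt{|\mathcal A|})$ and fails for every larger one, where we determine the optimal exponent. The main tool is a decomposition theorem for Markov kernels with few large singular values.

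## 1 Introduction

Reinforcement learning in a large state space requires structure in the dynamics, and a common choice is a transition kernel of rank $d$ with unknown factors. Ren et al. (2023a) learn these factors by a spectral decomposition. With $A$ actions and effective horizon $H=1/(1-\gamma)$, their main theorem states that the resulting algorithm, SPEDER, finds an $\epsilon$-optimal policy in $\widetilde O(d^4A^2H^6/\epsilon^2)$ episodes. It assumes exact rank $d$, bounded densities, and integral normalizations of the features and rewards.

For exact rank, the best bound we know is $\widetilde O(dAH^3\log|\mathcal F|/\epsilon^2)$. Huang and Cheng (2026) prove it for time-homogeneous problems of horizon $H$, and show that it is tight up to logarithms.

Exact rank is a fragile property. A small perturbation can make it infinite, and both bounds then say nothing. Treating the perturbation as approximation error requires it to shrink with $\epsilon$. We ask which singular values actually make exploration harder, and find a cutoff that does not depend on $\epsilon$. Our contributions are:

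- We show that a kernel with at most $d$ singular values above $\sigma$ is dominated by one measure of mass $O(d)$, apart from a remainder of mass about $\sigma^2$ in each row (Theorem 1).
- When $\gamma\sigma\sqrt A$ is bounded below one, we obtain the bound $O(dAH^3\log(|\mathcal F|/\delta)/\epsilon^2)$, with no hidden logarithms, and a matching lower bound (Theorems 2 and 3). The optimal low-rank rate thus extends to kernels of infinite rank.
- When $\gamma\sigma\sqrt A\ge1$, we show that the optimal exponent of $1/\epsilon$ is $\log(A/\sigma^2)/\log(1/(\gamma\sigma^2))$ (Theorem 4).
- Below the threshold, we show that a maximum likelihood oracle attains the same dependence on $d$, $A$ and $\epsilon$ up to logarithms, with a larger power of $H$ (Theorem 5).

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider an MDP $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ with a standard Borel state space, $A=|\mathcal A|\ge2$ actions, a known reward $r\in[0,1]$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. The learner has a finite class $\mathcal F$ of transition kernels with $P\in\mathcal F$. All kernels, and $\rho$, are identified with their densities with respect to a common σ-finite measure. We write $x=(s,a)$ and $P_x=P(\cdot|s,a)$.

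For a model $M$, let $V_M^\pi(s)\in[0,H]$ be the discounted value of $\pi$, and let $V_M^\pi$ be its mean under $\rho$. Let $\pi_M$ be a deterministic stationary policy that is optimal in $M$ from every state, and put $V_M^*=V_M^{\pi_M}$. A policy $\pi$ is $\epsilon$-optimal if $V_P^*-V_P^\pi\le\epsilon$.

An episode is one trajectory started from $\rho$. Expectation under $\pi$ in the true MDP is $\mathbb E^\pi$, and $d_t^\pi$ is the density of $s_t$. Throughout, $0<\epsilon\le H$, $0<\delta\le1/2$ and $\beta=\log(|\mathcal F|/\delta)$.

### 2.2 Threshold Rank

For a finitely supported positive measure $w$ on $\mathcal S\times\mathcal A$, put $wP=\sum_xw(x)P_x$. Consider the conditional expectation operator
$$\mathsf T_w:L_2(wP)\to L_2(w),\qquad (\mathsf T_wf)(x)=\int P_xf .$$
Its singular values lie in $[0,1]$ and do not change when $w$ is rescaled.

**Assumption 1 (Threshold Rank).** There are an integer $d\ge1$ and a number $\sigma\in[0,1]$ such that, for every $w$, at most $d$ singular values of $\mathsf T_w$ exceed $\sigma$.

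Here are three examples.

1. A kernel of rank $d$ satisfies the assumption with $\sigma=0$.
2. Let $P=Q+R$ with $Q,R\ge0$, where $Q$ has rank $d$ and $\|R_x\|_1\le\sigma^2$ for all $x$. Since $(\int R_xf)^2\le\sigma^2\int P_xf^2$, the part $R$ has operator norm at most $\sigma$, so the assumption holds. The part $R$ is otherwise arbitrary. Both the rank of $P$ and $\int\sup_xP_x$ can be infinite.
3. If the singular values tend to zero uniformly in $w$, however slowly, then every $\sigma>0$ admits a finite $d$.

## 3 Online Exploration with Low Threshold Rank

We use a form of the optimistic posterior sampling of Zhang (2022) and Agarwal and Zhang (2022). It learns from whole trajectories and takes no forced random actions. Let $T$ be the least integer with $H\gamma^T\le\epsilon/4$, so that $T\le\lceil H\log(4H/\epsilon)\rceil$.

**Algorithm 1: Online Exploration**

1. **Input:** class $\mathcal F$, step size $\eta$, number of episodes $N$. Let $\mu_1$ be uniform on $\mathcal F$.
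2. For $n=1,\dots,N$:
   - Draw $M_n\sim\mu_n$ and run $\pi_{M_n}$ for $T$ steps.
   - Update $\mu_{n+1}(M)\propto\mu_n(M)\,e^{\eta V_M^*(s_0)}\prod_{t<T}M(s_{t+1}|x_t)^{1/8}$.
3. **Return** the policy that draws $M\sim\frac1N\sum_{n\le N}\mu_n$ once and then follows $\pi_M$.

The parameters $d$ and $\sigma$ enter only through $\eta$ and $N$. Only the true kernel has to satisfy Assumption 1.

**Remark (choice of loss).** SPEDER fits densities by least squares. We use likelihood because least squares is unreliable when the state space has unbounded volume. To see this, take two distributions with masses $\frac14\pm\tau$ and $\frac14\mp\tau$ on two points. Let each spread its remaining mass uniformly over its own set of more than $n/(4\tau)$ further points. Their total variation distance is at least $1/2$. Yet least squares on $n$ samples picks the wrong one whenever the lighter of the two points is seen more often. As $\tau\to0$, the probability of this tends to at least $1/4$.

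## 4 Theoretical Analysis

We first state the structural result and then its consequences for learning. All proofs are in Appendix B.

### 4.1 Decomposition of the Transition Kernel

**Theorem 1 (Decomposition).** *Under Assumption 1, for every $\kappa>\sigma^2$ there is a function $q\ge0$ on $\mathcal S$ with*
$$\|q\|_1\le K:=\frac{128\,d}{(1-\sigma^2/\kappa)^2},\qquad \sup_x\|(P_x-q)_+\|_1\le\kappa .$$

This explains the threshold. A policy can escape the common measure $q$ only through the remainder. Each such step offers $A$ choices and succeeds with probability at most $\kappa$, so the region to be explored grows by a factor $A\kappa$. Discounting reduces the cost of estimation by a factor $\gamma^2$ per step. The total cost is therefore bounded when $\gamma^2A\kappa<1$.

### 4.2 Sample Complexities of Online Exploration

**Theorem 2 (PAC Guarantee below the Threshold).** *Suppose Assumption 1 holds and $\Delta:=1-\gamma\sigma\sqrt A>0$. For a suitable $\eta$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after*
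$$N=O\!\left(\frac{d\,A\log(|\mathcal F|/\delta)}{\Delta^4(1-\gamma)^3\epsilon^2}\right)$$
*episodes of length $T$. The implied constant is universal.*

For rank $d$ we have $\Delta=1$. This improves the bound of Ren et al. (2023a) by a factor $d^3AH^3$ and removes their density and normalization assumptions. Raising the cutoff from $0$ to $1/(2\sqrt A)$ costs only a constant factor. By the third example, any uniform spectral decay gives the rate $\epsilon^{-2}$.

**Theorem 3 (Optimality below the Threshold).** *Let $d\ge3$, $A\ge4$, $H\ge\max\{128,\log_2d\}$, $\epsilon\le H/32$ and $F\ge(4dAHT)^5$. There is a class of at most $F$ kernels of rank at most $d$ with the following property. Any learner that uses episodes of length at most $T$, and returns an $\epsilon$-optimal policy with probability at least $2/3$ for each kernel, needs $\Omega(dAH^3\log F/\epsilon^2)$ episodes.*

**Theorem 4 (At and above the Threshold).** *Fix $\gamma,\sigma,A$ with $\gamma\sigma\sqrt A\ge1$, and put*
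$$\alpha=\frac{\log(A/\sigma^2)}{\log(1/(\gamma\sigma^2))}.$$
*Then $\alpha\ge2$, with equality exactly when $\gamma\sigma\sqrt A=1$. The following hold as $\epsilon\to0$, with constants depending on $\gamma,\sigma,A$.*

*(i) Under Assumption 1, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after $O(d\beta\,\epsilon^{-\alpha}\log^4(1/\epsilon))$ episodes.*

*(ii) There is a class with $\log|\mathcal F|=O(\log(1/\epsilon))$, whose members all satisfy Assumption 1 with $d=2$, on which success probability $2/3$ requires $\Omega(\epsilon^{-\alpha})$ episodes, whatever their length.*

Algorithm 1 keeps a weight for every model. Algorithm 2, given in Appendix A, accesses $\mathcal F$ only through maximum likelihood estimation.

**Theorem 5 (PAC Guarantee with Maximum Likelihood).** *Suppose $\rho$ is known and every model in $\mathcal F$ satisfies Assumption 1, with $\Delta>0$. With probability at least $1-\delta$, Algorithm 2 stops after $\widetilde O(dA\beta H^6/(\Delta^3\epsilon^2))$ episodes and can then return an $\epsilon$-optimal policy for every reward function with values in $[0,1]$.*

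## 5 Related Work

One line of work assumes **exact low rank**. FLAMBE (Agarwal et al., 2020), REP-UCB (Uehara et al., 2022) and RAFFLE (Cheng et al., 2023) use maximum likelihood, while SPEDER uses least squares. Agarwal and Zhang (2022) obtain linear dependence on $dA$ by posterior sampling. Huang and Cheng (2026) reach the near-optimal rate with maximum likelihood and polynomial additional computation. On exactly low-rank problems, their horizon dependence is better than that of Theorem 5. Theorem 3 is a discounted counterpart of their lower bound, and uses the same device of waiting for a favorable state before one informative action. Ren et al. (2023b) allow infinite-dimensional features under an eigenvalue decay condition on a given reproducing kernel. Assumption 1 requires no decay.

A second line uses **coverability** as the structural parameter (Xie et al., 2023; Amortila et al., 2024). Our analysis passes through a discounted form of it. The new step is Theorem 1, which derives coverability from the large singular values alone.

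The term **threshold rank** comes from spectral graph algorithms (Arora et al., 2010). The squared singular values of $\mathsf T_w$ are known as principal inertia components (Calmon et al., 2014). For $\sigma=1$, our threshold and exponent coincide with those of Bubeck and Munos (2010) for open-loop planning. The condition $A(\gamma\sigma)^2=1$ has the form of the threshold of Kesten and Stigum (1966).

Several **proof techniques** have precedents. Passing to a random submatrix, as in Lemma 6, is familiar from restricted invertibility (Bourgain and Tzafriri, 1987). Lemma 10 follows the potential arguments of Agarwal and Zhang (2022) and Chen et al. (2022). Huang and Cheng (2026) also save a factor $H$ by counting only the first uncertain event of a trajectory. Algorithm 2 draws on the coverage rewards of Amortila et al. (2024), the trusted transitions of Qian et al. (2024), and Hellinger subadditivity (Foster et al., 2024).

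## 6 Conclusion

The rank in the PAC guarantee for spectral reinforcement learning can be replaced by the number of singular values above any cutoff smaller than $1/(\gamma\sqrt A)$, and no larger cutoff works. Our results still require the model class to contain the whole kernel. We have not determined the optimal dependence on $\Delta$, or whether a maximum likelihood oracle can attain $H^3$ under Assumption 1.

## A Algorithm with a Maximum Likelihood Oracle

The algorithm builds models $M_t\in\mathcal F$ and functions $b_t:\mathcal S\to[0,1]$, one time step at a time. They define a *surrogate process* started from $\rho$. At time $t$ the process is killed with probability $b_t(s_t)$ and earns nothing further. Otherwise it acts and moves according to $M_t$.

Let $\hat d_t^\pi$ be the sub-probability density of $s_t$ in this process, before the killing at time $t$. Put $\hat\xi_t(s)=\sup_\pi\hat d_t^\pi(s)$, where the supremum is over Markov policies. For $t\ge1$, this is the value of a planning problem with terminal reward $M_{t-1}(s|\cdot)$, so it is measurable in $s$. Set
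$$\epsilon_t=\frac{\epsilon\,\gamma^{-t}}{8HT},\qquad n_t=\left\lceil\frac{200AT\log(T|\mathcal F|/\delta)}{\epsilon_t}\right\rceil .$$
By the definition of $T$, we have $\epsilon_t<1$ for $t<T$.

**Algorithm 2: Exploration with Maximum Likelihood**

For each stage $t=0,\dots,T-1$:

1. Start with an empty list $\Pi$, $\hat\nu=0$ and any $M\in\mathcal F$.
2. Put $b=\hat\xi_t/(\hat\xi_t+\hat\nu)$, with $b=1$ where the ratio is undefined. Find a Markov policy $\pi$ maximizing $\int\hat d_t^\pi b$.
3. If the maximum is at most $\epsilon_t$, set $(M_t,b_t)=(M,b)$ and end the stage.
4. Append $\pi$ to $\Pi$. Collect $n_t$ episodes that follow $\pi$ until $s_t$, take a uniform action $a_t$, and observe $s_{t+1}$.
5. Let $M$ maximize the likelihood of all episodes of this stage. Let $\hat\nu$ be the sum over $\Pi$ of the densities of $s_t$ in the MDP with kernel $M$. Go to step 2.

Given a reward, return a policy maximizing the $T$-step discounted return of the surrogate process.

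## B Proof Details

### B.1 Decomposition of the Transition Kernel

For a finite set $Y=\{x_1,\dots,x_k\}$, put $q_Y=\max_iP_{x_i}$, with $q_\emptyset=0$. Partition $\mathcal S$ into measurable sets $S_1,\dots,S_k$ such that $q_Y=P_{x_j}$ on $S_j$. Define
$$p_{ij}=\int_{S_j}P_{x_i},\qquad\theta_j=p_{jj}.$$
The matrix $p$ is row stochastic, $p_{ij}\le\theta_j$, and $\|q_Y\|_1=\sum_j\theta_j$.

**Lemma 6 (Mass of the Envelope).** *Suppose $\theta_j\ge\theta>\sigma^2$ for all $j$, and put $\iota=1-\sigma^2/\theta$. Then $\|q_Y\|_1\le32d/\iota^2$.*

*Proof.* We construct a random input measure for which many singular values are large. Let $v^\top=\sum_{t\ge0}2^{-t}\mathbf 1^\top p^t$. Then $v_j\ge1$ and $\sum_iv_ip_{ij}\le2v_j$.

Put $c=\iota^2/16$. Form a set $J$ by including each index $i$ independently with probability $c\theta_i$, and let
$$w=\sum_{i\in J}\frac{v_i}{\theta_i}\,\delta_{x_i}.$$
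For $j\in J$ we have $wP(S_j)=v_j(1+z_j)$, where
$$z_j=\sum_{i\in J\setminus\{j\}}\frac{v_ip_{ij}}{\theta_iv_j},\qquad\mathbb E[z_j\mid j\in J]\le2c. \tag{1}$$

The normalized indicators of $S_j$, for $j\in J$, are orthonormal in $L_2(wP)$. Those of the points $x_i$, for $i\in J$, are orthonormal in $L_2(w)$. Take the matrix of $\mathsf T_w$ between these systems and divide column $j$ by $\sqrt{\theta_j}$. The result is
$$U_{ij}=p_{ij}\sqrt{\frac{v_i}{\theta_i\theta_jv_j(1+z_j)}},\qquad i,j\in J .$$
By Assumption 1, at most $d$ singular values of $U$ exceed $\sigma/\sqrt\theta$, and $\sigma/\sqrt\theta\le1-\iota/2$. Hence $\|(U-\mathrm{Id})y\|\ge\frac\iota2\|y\|$ on a subspace of dimension at least $|J|-d$. This gives
$$\|U-\mathrm{Id}\|_F^2\ge(|J|-d)\,\iota^2/4. \tag{2}$$

On the other hand, $U_{jj}=(1+z_j)^{-1/2}$, and $p_{ij}\le\theta_j$ gives $\sum_{i\ne j}U_{ij}^2\le z_j/(1+z_j)$. Every column of $U$ therefore has norm at most one, so
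$$\|U-\mathrm{Id}\|_F^2\le\sum_{j\in J}\bigl(2-2(1+z_j)^{-1/2}\bigr)\le\sum_{j\in J}z_j. \tag{3}$$

Taking expectations and using (1)–(3), we get $(\mathbb E|J|-d)\iota^2/4\le2c\,\mathbb E|J|$. By the choice of $c$, this means $\mathbb E|J|\le2d$. Since $\mathbb E|J|=c\|q_Y\|_1$, the lemma follows. ∎

**Proof of Theorem 1.** Put $\theta=(\sigma^2+\kappa)/2$, so that $\iota\ge(1-\sigma^2/\kappa)/2$. Define $\Phi(Y)=\|q_Y\|_1-\theta|Y|$.

Call $Y$ *pruned* if $\theta_j\ge\theta$ for all $j$. The empty set is pruned. Removing $x_j$ lowers $\|q_Y\|_1$ by at most $\theta_j$. By repeatedly removing a point with $\theta_j<\theta$, we can therefore reduce any finite set to a pruned one without lowering $\Phi$.

By Lemma 6, pruned sets satisfy $\|q_Y\|_1\le K$, so $\sup\Phi\le K$. Choose a pruned $Y$ with $\Phi(Y)\ge\sup\Phi-(\kappa-\theta)$, and set $q=q_Y$. For $x\in Y$ we have $P_x\le q$. For $x\notin Y$,
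$$\|(P_x-q)_+\|_1=\Phi(Y\cup\{x\})-\Phi(Y)+\theta\le\kappa .\qquad∎$$

### B.2 PAC Bounds for Online Exploration

**Proof Sketch.** The argument has three steps.

- Theorem 1 gives a common envelope for the state distributions of all policies (Lemma 7).
- The envelope bounds a model's error under its own policy by its error under an independently drawn policy (Lemmas 8 and 9).
- The weights of Algorithm 1 keep the latter error small while remaining optimistic (Lemma 10).

Fix $\kappa>\sigma^2$, the corresponding $K$ from Theorem 1, and an integer $L\ge1$.

**Lemma 7 (Visitation Envelope).** *There are functions $\xi_t\ge0$ with*
$$\|\xi_t\|_1\le K\sum_{u=0}^{\min\{t,L-1\}}(A\kappa)^u$$
*such that every Markov policy satisfies $d_t^\pi\le\xi_t$ for $t<L$, and $\|(d_t^\pi-\xi_t)_+\|_1\le\kappa^L$ for $t\ge L$. This also holds if each step uses a different kernel satisfying Assumption 1.*

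*Proof.* Let $q_0=\rho$. Let $q_{t+1}$ be given by Theorem 1 for the kernel of step $t$, and let $R_t$ be the part of that kernel exceeding $q_{t+1}$. Write $R_t^\pi$ for its average over the policy's action. Then, pointwise,
$$d_{t+1}^\pi\le q_{t+1}+d_t^\pi R_t^\pi.$$
Iterating gives
$$d_t^\pi\le\sum_{u=0}^{\min\{t,L-1\}}q_{t-u}R_{t-u}^\pi\cdots R_{t-1}^\pi+\mathbf 1\{t\ge L\}\,d_{t-L}^\pi R_{t-L}^\pi\cdots R_{t-1}^\pi .$$
The last term has mass at most $\kappa^L$. Define $\xi_t$ by replacing each $R_l^\pi$ in the sum by $\sum_aR_l(\cdot|\cdot,a)$. This larger kernel does not depend on $\pi$, and its rows have mass at most $A\kappa$. ∎

Define the Hellinger error of a model by $h_M^2(x)=\frac12\int(\sqrt{M_x}-\sqrt{P_x})^2\in[0,1]$. For a distribution $\mu$ on $\mathcal F$, put
$$I(\mu)=\mathbb E_{M,M'\sim\mu}\,\mathbb E^{\pi_{M'}}\min\Bigl\{1,\sum_{t<T}h_M^2(x_t)\Bigr\},$$
where $M$ and $M'$ are independent.

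**Lemma 8 (Decoupling).** *Let $B\subseteq\{0,\dots,T-1\}$. Put $C_B=\sum_{t\in B}\|\xi_t\|_1$ and $\zeta_B=\kappa^L|\{t\in B:t\ge L\}|$. Then*
$$\mathbb E_{M\sim\mu}\,\mathbb E^{\pi_M}\min\Bigl\{1,\sum_{t\in B}h_M(x_t)\Bigr\}\le\zeta_B+2\sqrt{3AC_BI(\mu)} .$$

*Proof.* Draw $M_1,\dots,M_k$ independently from $\mu$, and abbreviate $\pi_i=\pi_{M_i}$ and $h_i=h_{M_i}$. Condition on these draws and put
$$I_{ij}=\mathbb E^{\pi_i}\min\Bigl\{1,\sum_{t<T}h_j^2(x_t)\Bigr\}.$$

On a trajectory of $\pi_i$, call step $t<T$ *live* if $\sum_{u<t}\sum_{j\ne i}h_j^2(x_u)<1$. Since $\min\{1,\cdot\}$ is subadditive, the probability that some step is not live is at most $\sum_{j\ne i}I_{ij}$. For $j\ne i$, the sum of $h_j^2$ over the live steps is at most $2$. Hence
$$\mathbb E^{\pi_i}\sum_{t\text{ live}}h_j^2(x_t)\le2I_{ij}. \tag{4}$$

Let $\nu_{i,t}\le d_t^{\pi_i}$ be the density of $s_t$ on the event that step $t$ is live. Put
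$$g_{i,t}(s,a)=\min\{\nu_{i,t}(s),\xi_t(s)\}\,\mathbf 1\{a=\pi_i(s)\}.$$
Integrals below include a sum over actions. Lemma 7 gives
$$\mathbb E^{\pi_i}\min\Bigl\{1,\sum_{t\in B}h_i(x_t)\Bigr\}\le\sum_{j\ne i}I_{ij}+\zeta_B+\sum_{t\in B}\int g_{i,t}h_i .$$
By Lemma 12,
$$\int g_{i,t}h_i\le\int\frac{g_{i,t}^2}{\sum_jg_{j,t}}+\sum_{j\ne i}\int g_{j,t}h_i^2 .$$
Since $g_{i,t}\le\xi_t$, the first term sums over $i$ to at most $A\|\xi_t\|_1$. By (4), the second term sums over $t$ to at most $2\sum_{j\ne i}I_{ji}$.

Now average over $i$ and over the draws. As $\mathbb EI_{ij}=I(\mu)$ for $i\ne j$, the left side of the lemma is at most
$$\zeta_B+AC_B/k+3(k-1)I(\mu).$$
Take $k=\lceil\sqrt{AC_B/(3I(\mu))}\rceil$. If $C_B=0$, take $k=1$ instead. If $I(\mu)=0$, let $k\to\infty$. ∎

**Lemma 9 (Value Gap).** *Put*
$$G=\sum_{u<L}(\gamma\sqrt{A\kappa})^u,\qquad W=125^2KAH^3G^2,\qquad\epsilon'=H\gamma^T+9H^2(\gamma\kappa)^L\mathbf 1\{L<T\}.$$
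*Then every $\mu$ satisfies $\mathbb E_{M\sim\mu}[V_M^*-V_P^{\pi_M}]\le\epsilon'+\sqrt{WI(\mu)}$.*

*Proof.* Let $m=\lfloor H\rfloor$ and $B_b=\{t<T:bm\le t<(b+1)m\}$. Since $m\ge H/2$, we have $\gamma^m\le e^{-1/2}$. Also $\gamma^{-(m-1)}\le\gamma^{-\gamma/(1-\gamma)}\le3$, so $\gamma^{bm}\le3\gamma^t$ for $t\in B_b$. Lemmas 11 and 8 then bound the gap by
$$\epsilon'+18H\sqrt{3AI(\mu)}\,\sum_b\Bigl(\sum_{t\in B_b}\gamma^{2t}\|\xi_t\|_1\Bigr)^{1/2}.$$
By Lemma 7 and subadditivity of the square root, the sum over $b$ is at most
$$\sqrt K\sum_{u<L}(\gamma\sqrt{A\kappa})^u\sum_b\Bigl(\sum_{t\in B_b,\,t\ge u}\gamma^{2(t-u)}\Bigr)^{1/2}\le\sqrt K\,G\sqrt m\Bigl(1+\frac1{1-\gamma^m}\Bigr)\le4G\sqrt{KH}.$$
Here the block containing $u$ contributes at most $\sqrt m$, and the later blocks form a geometric series. Finally, $72\sqrt3\le125$. ∎

**Lemma 10 (Optimism).** *If $0<\eta\le1/(2H)$, then with probability at least $1-\delta$,*
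$$\sum_{n=1}^N\Bigl(\eta\,\mathbb E_{M\sim\mu_n}[V_P^*-V_M^*]+\tfrac18I(\mu_n)\Bigr)\le\beta+2N\eta^2H^2 .$$

*Proof.* On episode $n$, define
$$D_M=V_M^*(s_0)-V_P^*(s_0),\qquad\Lambda_M=\prod_{t<T}\frac{M(s_{t+1}|x_t)}{P(s_{t+1}|x_t)},\qquad\Sigma_M=\sum_{t<T}h_M^2(x_t).$$
Let $Z_n=\mathbb E_{M\sim\mu_n}[e^{\eta D_M}\Lambda_M^{1/8}]$, and let $\bar Z_n$ be its expectation given the earlier episodes.

The update rule gives $\prod_nZ_n=\mu_1(P)/\mu_{N+1}(P)\ge1/|\mathcal F|$. The product $\prod_nZ_n/\bar Z_n$ has mean one. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_n(1-\bar Z_n)\le-\sum_n\log\bar Z_n\le\beta. \tag{5}$$

Two applications of the AM–GM inequality give
$$e^{\eta D_M}\Lambda_M^{1/8}\le\tfrac12e^{2\eta D_M}+\tfrac14\Lambda_M^{1/2}e^{\Sigma_M}+\tfrac14e^{-\Sigma_M}.$$
We bound the three terms separately.

- Since $|2\eta D_M|\le1$, we have $e^{2\eta D_M}\le1+2\eta D_M+4\eta^2H^2$.
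- Since $\int\sqrt{M_xP_x}=1-h_M^2(x)\le e^{-h_M^2(x)}$, successive conditioning gives $\mathbb E[\Lambda_M^{1/2}e^{\Sigma_M}]\le1$.
- We have $e^{-\Sigma_M}\le1-\frac12\min\{1,\Sigma_M\}$.

It follows that
$$\bar Z_n\le1+\eta\,\mathbb E_{M\sim\mu_n}[V_M^*-V_P^*]+2\eta^2H^2-\tfrac18I(\mu_n).$$
Substituting this into (5) proves the lemma. ∎

**Proof of Theorems 2 and 4(i).** Combine Lemmas 9 and 10, using $\sqrt{WI}\le I/(8\eta)+2\eta W$ and $H^2\le W$. With probability at least $1-\delta$, the returned policy has suboptimality
$$\frac1N\sum_n\mathbb E_{M\sim\mu_n}[V_P^*-V_P^{\pi_M}]\le\epsilon'+\frac\beta{\eta N}+4\eta W .$$
If $\epsilon'\le\epsilon/2$, this is at most $\epsilon$ for
$$\eta=\frac\epsilon{16W}\le\frac1{2H},\qquad N=\left\lceil\frac{64W\beta}{\epsilon^2}\right\rceil. \tag{6}$$

For Theorem 2, take $L=T$ and $\kappa=(1-\Delta/2)^2/(\gamma^2A)$. Then $\epsilon'\le\epsilon/4$ and $G\le2/\Delta$. Moreover,
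$$1-\frac{\sigma^2}\kappa\ge1-\frac{1-\Delta}{1-\Delta/2}\ge\frac\Delta2,$$
so $K\le512d/\Delta^2$. Thus $W=O(dAH^3/\Delta^4)$, and (6) gives the claim.

For Theorem 4(i), let $L$ be the least positive integer with $(\gamma\sigma^2)^L\le\epsilon/(108H^2)$, and take $\kappa=\sigma^2(1+1/L)$. Then $K=128d(L+1)^2$. Also $(\gamma\kappa)^L\le3(\gamma\sigma^2)^L$, so $\epsilon'\le\epsilon/2$.

The definition of $\alpha$ gives $\gamma^2\sigma^2A=(\gamma\sigma^2)^{2-\alpha}$. This proves the assertions about $\alpha$, and it yields
$$G^2\le3L^2(\gamma^2\sigma^2A)^{L-1}\le3L^2(108H^2/\epsilon)^{\alpha-2}.$$
Since $L=O(\log(1/\epsilon))$, the claim follows from (6). ∎

### B.3 Lower Bounds

Both constructions have absorbing states $+$ and $-$, with rewards $1$ and $0$. The learner uses at most $N$ episodes.

**Proof of Theorem 3.**

*Construction.* Let $k$ be the largest power of two with $2k+1\le d$, so that $k\ge d/4$. Put
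$$m=\lfloor H\rfloor,\qquad n=km\lfloor(A-2)/2\rfloor,\qquad D=\lfloor F/n\rfloor,\qquad g=32\epsilon/H\le1 .$$
Then $128\le n\le dAH$ and $n=\Omega(dAH)$. The hypothesis on $F$ gives $D\ge(4nT)^4$ and $\log D\ge\frac12\log F$.

A non-absorbing state is a triple $(u,c,z)$ and has reward $1/2$. Here $u$ is a node of a complete binary tree with $k$ leaves, and episodes start at the root. The labels $c\in[m]$ and $z\in\{\pm1\}^D$ are drawn uniformly and afresh at each step.

Two actions move to the children of $u$, or stay at $u$ if it is a leaf. The other actions form pairs of *bets* with signs $y=\pm1$. If one action is left over, it duplicates a move. A *site* consists of a leaf, a label $c$ and a pair of bets, so there are $n$ sites.

In model $M_{j,v}$, with $j$ a site and $v\in[D]$, a bet of sign $y$ at site $j$ leads to $+$ with probability $(1+gyz_v)/2$, and to $-$ otherwise. All other bets lead to $+$ or $-$ with equal probability. There are $nD\le F$ models. Every row is a mixture of $2k+1$ fixed distributions, so each model has rank at most $d$.

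*Good policies must bet at $j$.* If $\tau$ is the time of the bet, the value of a policy in $M_{j,v}$ is
$$\frac H2+16\epsilon\,\mathbb E\bigl[\gamma^{\tau+1}yz_v\mathbf 1\{\text{bet at }j\}\bigr].$$
Consider the policy that walks to the leaf of $j$, waits for its label, and bets $y=z_v$. It has
$$\mathbb E\gamma^{\tau+1}=\gamma^{1+\log_2k}\cdot\frac{1/m}{1-\gamma+\gamma/m}\ge\frac14\cdot\frac12 .$$
So the optimal value is at least $H/2+2\epsilon$, and an $\epsilon$-optimal policy bets at $j$ with probability at least $1/16$. These probabilities do not depend on the model. Any one policy meets the condition for at most $16$ sites.

*A neglected site.* Suppose $N\le n\log D/(16g^2)$, and put $n_0=\lfloor\log D/(2g^2)\rfloor$. Let $\mathbb P_0$ be the law of the interaction when all bets are fair. Let $E_j$ be the event that the learner bets at $j$ at most $n_0$ times, and that its output bets at $j$ with probability less than $1/16$. Each episode contains at most one bet, so
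$$\frac1n\sum_j\mathbb P_0(E_j^c)\le\frac N{n(n_0+1)}+\frac{16}n\le\frac14 .$$
Fix $j$ with $\mathbb P_0(E_j)\ge3/4$.

*Change of measure.* Number the steps $l=1,\dots,NT$, padding with idle steps if necessary. Give every step a fresh label $z^{(l)}$, which is unused at absorbing states and idle steps. Let $\Lambda_{v,l}$ be the product of $1+g\,o\,y\,z_v$ over those of the first $n_0$ bets at $j$ that occur by step $l$. Here $o=\pm1$ is the outcome of the bet.

Under $\mathbb P_0$, each $\Lambda_{v,l}$ is a martingale with $\mathbb E_0\Lambda_{v,l}^2\le(1+g^2)^{n_0}\le\sqrt D$. On $E_j$, its final value is the likelihood ratio of $M_{j,v}$ to $\mathbb P_0$.

Put $\bar\Lambda_l=D^{-1}\sum_v\Lambda_{v,l}$. Whatever action is taken,
$$|\bar\Lambda_l-\bar\Lambda_{l-1}|\le\frac gD\Bigl|\sum_v\Lambda_{v,l-1}z_v^{(l)}\Bigr| .$$
The label $z^{(l)}$ is independent of $(\Lambda_{v,l-1})_v$, so this increment has second moment at most $g^2/\sqrt D$. Using $\log D\le4D^{1/4}$, we obtain
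$$\operatorname{Var}_0(\bar\Lambda_{NT})\le\frac{NTg^2}{\sqrt D}\le\frac{nT\log D}{16\sqrt D}\le\frac1{16}.$$
Therefore
$$\frac1D\sum_v\mathbb P_{j,v}(E_j)=\mathbb E_0[\bar\Lambda_{NT}\mathbf 1_{E_j}]\ge\frac34-\frac14=\frac12 .$$
The learner thus fails with probability at least $1/2$ in some model. Success requires $N>n\log D/(16g^2)=\Omega(dAH^3\log F/\epsilon^2)$. ∎

**Proof of Theorem 4(ii).** Let $L$ be the largest integer with $\gamma H(\gamma\sigma^2)^L\ge3\epsilon$. For small $\epsilon$ we have $L\ge2$.

The non-absorbing states are the words over $\mathcal A$ of length at most $L$. They have reward zero, and episodes start at the empty word. From a word $s$ shorter than $L$, action $a$ leads to $sa$ with probability $\sigma^2$, and to $-$ otherwise. For each word $j$ of length $L$, model $M_j$ sends $j$ to $+$ and all other words of length $L$ to $-$. Thus $\log|\mathcal F|=L\log A$.

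The transitions into $\{+,-\}$ have rank at most two, and the rest of each row has mass at most $\sigma^2$. By the second example of Section 2.2, Assumption 1 holds with $d=2$.

The value of a policy in $M_j$ is $\gamma^{L+1}H$ times its probability of reaching $j$. An $\epsilon$-optimal policy must therefore reach $j$ with probability at least $\frac23\sigma^{2L}$. These probabilities do not depend on the model, and they sum over $j$ to $\sigma^{2L}$. So any policy is $\epsilon$-optimal for at most one $j$.

Couple the run in $M_j$ with a run in the model that sends every word of length $L$ to $-$. The two runs agree unless $j$ is visited. In the latter model, the expected number of visits to words of length $L$ is at most $N\sigma^{2L}$. Averaged over $j$, the success probability is therefore at most $(N\sigma^{2L}+1)/A^L$. For this to reach $2/3$, we need
$$N\ge\tfrac13(A/\sigma^2)^L=\tfrac13(\gamma\sigma^2)^{-\alpha L}\ge\tfrac13\left(\frac{\gamma^2\sigma^2H}{3\epsilon}\right)^{\alpha}.\qquad∎$$

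### B.4 PAC Bound with Maximum Likelihood

**Proof of Theorem 5.** Choose $\kappa$ and $K$ as in the proof of Theorem 2. Killing only decreases densities, so Lemma 7 with $L=T$ gives
$$\|\hat\xi_t\|_1\le C_t:=K\sum_{u\le t}(A\kappa)^u,\qquad\sum_t\gamma^{2t}C_t\le\frac{2KH}\Delta. \tag{7}$$

*Estimation.* Fix a stage and a model $M$. For each episode, let $\Lambda$ be its likelihood ratio under $M$ and $P$. Let $D^2$ be the squared Hellinger distance between its two laws, normalized like $h_M^2$. The running product of $\sqrt\Lambda\,e^{D^2}$ is a nonnegative supermartingale.

By Ville's inequality and a union bound, with probability at least $1-\delta$ all these products stay below $T|\mathcal F|/\delta$. We work on this event. A likelihood maximizer has $\prod\Lambda\ge1$, so after every fit in stage $t$,
$$\sum_{\pi\in\Pi}D_\pi^2\le\zeta_t:=\frac{\epsilon_t}{200AT}.$$

Put $\nu=\sum_{\pi\in\Pi}d_t^\pi$. Data processing, applied to $s_t$ and to $(s_t,a_t,s_{t+1})$, gives
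$$\int(\sqrt{\hat\nu}-\sqrt\nu)^2\le2\zeta_t,\qquad\frac1A\sum_a\iint\Bigl(\sqrt{\hat\nu(s)M(s'|s,a)}-\sqrt{\nu(s)P(s'|s,a)}\Bigr)^2\le2\zeta_t. \tag{8}$$
The triangle inequality then yields
$$\sum_a\int\hat\nu(s)\,h_M^2(s,a)\le4A\zeta_t=\frac{\epsilon_t}{50T}. \tag{9}$$
These inequalities hold trivially when $\Pi$ is empty.

*The surrogate rarely overstates visitation.* Fix a Markov policy $\pi$ and run the surrogate until time $t$. At each earlier time $u$, we have $\hat d_u^\pi(1-b_u)\le\hat\nu$ for the final $\hat\nu$ of stage $u$. When the process moves at time $u$, put
$$h_u=h_{M_u}(x_u),\qquad Y_u=\sqrt{P(s_{u+1}|x_u)/M_u(s_{u+1}|x_u)}-1,$$
and set both to zero otherwise. By (9) and $\epsilon_u\le\epsilon_t$, we have $\Sigma:=\sum_{u<t}\mathbb Eh_u^2\le\epsilon_t/50$.

Given the history before the move, $Y_u$ has mean $-h_u^2$ and second moment at most $2h_u^2$. The inequalities of Markov and Chebyshev give
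$$\mathbb P\Bigl(\sum_{u<t}(Y_u^2+h_u^2)>\tfrac14\Bigr)\le12\Sigma,\qquad\mathbb P\Bigl(\sum_{u<t}(Y_u+h_u^2)<-\tfrac34\Bigr)\le4\Sigma .$$
Outside these events, every $Y_u\ge-1/2$, and so $\sum_u\log(1+Y_u)\ge\sum_u(Y_u-Y_u^2)\ge-1$. On such paths the surrogate density is at most $e^2<8$ times the true density. Hence
$$\|(\hat d_t^\pi-8d_t^\pi)_+\|_1\le16\Sigma\le\epsilon_t/3. \tag{10}$$

*Length of a stage.* Put $g_\pi=\frac1{16}\min\{\hat d_t^\pi,8d_t^\pi\}$ and $\Gamma=\sum_{\pi\in\Pi}g_\pi$. Then $16g_\pi\le\hat\xi_t$ and
$$\Gamma\le\nu/2\le\hat\nu+(\sqrt\nu-\sqrt{\hat\nu})^2 .$$
The map $y\mapsto16g_\pi\hat\xi_t/(\hat\xi_t+y)$ is decreasing and 1-Lipschitz. If $\pi$ is about to be appended, (8) and (10) therefore give
$$16\int\frac{g_\pi\hat\xi_t}{\hat\xi_t+\Gamma}\ge16\int g_\pi b-2\zeta_t\ge\epsilon_t-\frac{\epsilon_t}3-2\zeta_t\ge\frac{\epsilon_t}2 .$$

Since $\log(1+y)\ge y/2$ on $[0,1]$, appending $\pi$ raises the potential $\int\hat\xi_t\log(1+\Gamma/\hat\xi_t)$ by at least $\epsilon_t/64$. With $k$ policies in the list, this potential is at most $C_t\log(1+k)$. The stage thus ends after $\widetilde O(C_t/\epsilon_t)$ iterations. By (7), the total number of episodes is
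$$\widetilde O\Bigl(AT\beta\sum_t\frac{C_t}{\epsilon_t^2}\Bigr)=\widetilde O\Bigl(\frac{dA\beta H^6}{\Delta^3\epsilon^2}\Bigr).$$

*Accuracy.* For a Markov policy $\pi$, couple the surrogate and true processes maximally at each step. They first separate at step $t$ with probability at most
$$\int\hat d_t^\pi b_t+\sqrt2\int\hat d_t^\pi(1-b_t)\max_ah_{M_t}(\cdot,a).$$
The first term is at most $\epsilon_t$ by the stopping rule. For the second, note that $(\hat d_t^\pi(1-b_t))^2\le\hat\nu\,\hat d_t^\pi b_t$. The Cauchy–Schwarz inequality and (9) bound it by $\epsilon_t$ as well.

For every reward, the two $T$-step values of $\pi$ therefore differ by at most $\sum_{t<T}2\epsilon_t\gamma^tH=\epsilon/4$. The steps from time $T$ onward contribute at most $\epsilon/4$. A policy that is optimal in the surrogate is thus $3\epsilon/4$-optimal in the true MDP. ∎

## C Technical Lemmas

**Lemma 11 (Simulation Lemma in Blocks).** *Let $m\ge1$ be an integer and $B_b=\{t<T:bm\le t<(b+1)m\}$. For every model $M$ and deterministic stationary policy $\pi$,*
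$$|V_M^\pi-V_P^\pi|\le H\gamma^T+3H\sum_b\gamma^{bm}\,\mathbb E^\pi\min\Bigl\{1,\sum_{t\in B_b}h_M(x_t)\Bigr\}.$$

*Proof.* Put $f(s)=|V_M^\pi(s)-V_P^\pi(s)|\le H$. The total variation distance between $M_x$ and $P_x$ is at most $\sqrt2h_M(x)$. With $x=(s,\pi(s))$, the Bellman equations give
$$f(s)\le\sqrt2Hh_M(x)+\gamma\int P_xf .$$

Let $\tau$ be the first $t<T$ at which the running sum of $h_M(x_u)$ within the current block, including $u=t$, reaches one. Put $\tau=T$ if there is no such time. This is a stopping time for the state sequence, so iterating the last display gives
$$\mathbb Ef(s_0)\le\mathbb E^\pi\Bigl[\sqrt2H\sum_{t<\tau}\gamma^th_M(x_t)+H\gamma^\tau\Bigr].$$
For each block, both $\sum_{t\in B_b,\,t<\tau}h_M(x_t)$ and $\mathbf 1\{\tau\in B_b\}$ are at most $\min\{1,\sum_{t\in B_b}h_M(x_t)\}$. Since $1+\sqrt2\le3$, the lemma follows. ∎

**Lemma 12 (A Scalar Inequality).** *For $a,b\ge0$ and $z\in[0,1]$, we have $az\le a^2/(a+b)+bz^2$, where $0/0=0$.*

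*Proof.* The case $a=0$ is trivial. If $0<a\le2b$, then $az-bz^2\le a^2/(4b)\le a^2/(a+b)$. If $a>2b$, then $az-bz^2$ is increasing on $[0,1]$, so it is at most $a-b\le a^2/(a+b)$. ∎
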